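# Exact Minimax Rates for Multi-Layer Kernel Machines with Polylogarithmically Many Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-layer kernel machines (MLKM) stack random Fourier feature maps to estimate a composition of $L$ functions from reproducing kernel Hilbert spaces. For kernels with sub-Gaussian spectral densities, Dai and Zhong (2024) state a risk bound of order $n^{-\Delta}$ using polynomially many features. We determine the minimax risk under this spectral assumption, for every depth and every choice of widths. In dimension $d$ it has exact order $n^{-1}(\log n/\log_{k+1}n)^d$, where $\log_j$ is the $j$-fold iterated logarithm and $k\le L$ is an effective depth determined by the widths. An MLKM with polylogarithmically many features attains this rate. If every hidden layer is wider than the input, then $k=L$, and for Gaussian kernels and errors the sharp constant is $\sigma^2/d!$. That constant is approached arbitrarily closely in nearly linear time and polylogarithmic space. For all other widths, the MLKM outperforms every linear estimator by an unbounded factor.

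**Key Words:** Nonparametric regression; random feature; multi-layer structure; minimax risk; entire function.

## 1 Introduction

Suppose that we observe independent pairs $\{(x_i,y_i)\}_{i=1}^n$ with
$$y_i=f^*(x_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The covariates have distribution $\rho_X$ on a bounded set $\mathcal X\subset\mathbb R^d$. The errors are i.i.d., independent of the covariates, and centered with variance $\sigma^2$. When $f^*$ lies in a reproducing kernel Hilbert space (RKHS), the standard estimator is kernel ridge regression (Wahba, 1990). Random Fourier features reduce its cost without harming its rate (Rahimi and Recht, 2007; Rudi and Rosasco, 2017).

Dai and Zhong (2024) consider targets $f^*=f_L\circ\cdots\circ f_1$, where $f_l$ has $d_l$ inputs and belongs to an RKHS. They fit a multi-layer kernel machine (MLKM) with $D_l$ random features in layer $l$. Their main theorem assumes sub-Gaussian spectral densities and kernels of Hölder smoothness $q_l$. It bounds the excess risk by $O_p(n^{-\Delta})$, where
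$$\Delta=\min_l\frac{2q_l}{2q_l+d_l}\prod_{t>l}(q_t\wedge1),\qquad D_l\simeq n^{2q_l/(2q_l+d_l)}\log n. \tag{2}$$

In this paper we keep the sub-Gaussian assumption and replace (2) by the exact rate,
$$\frac1n\left(\frac{\log n}{\log_{k+1}n}\right)^d,\qquad\text{with}\quad D_l\simeq\left(\frac{\log n}{\log\log n}\right)^{d_l}. \tag{3}$$
Here $\log_0t=t$ and $\log_{j+1}t=\log(\log_jt)$, and the effective depth $k$ is defined in Section 3.1. Within a run of layers wider than the input, each layer adds one logarithm to the denominator. A narrow layer interrupts this growth. We prove a matching lower bound, find the sharp constant when there is no interruption, and determine the risk of the best linear estimator for all widths.

Existing results on compositions mostly concern finite smoothness, where the rates are polynomial and the upper bounds carry extra logarithmic factors. This is the case for neural networks (Schmidt-Hieber, 2020; Nagler and Langer, 2026) and for deep Gaussian processes (Finocchio and Schmidt-Hieber, 2023; Castillo and Randrianarisoa, 2024). In that setting Giordano et al. (2022) show that Gaussian process regression can be suboptimal. For a two-layer Gaussian kernel machine, Maurer (2016) gives generalization bounds that decay like $n^{-1/2}$.

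Our targets are analytic. The classical theory of analytic classes (Golubev et al., 1996; Ibragimov, 2001) therefore leads to the order $(\log n)^d/n$, which does not reflect depth or width and, by (3), is never sharp. A single layer is well understood through entropy and effective dimension (Kühn, 2011; Janz et al., 2026), and Lin and Brown (2004) obtain asymptotic minimax results for the periodic Gaussian kernel. We claim no novelty for the rate at $L=1$. Ming and Yu (2026) prove super-exponential approximation by one layer of random features, using leverage-score sampling or growing frequency windows. We need a version for plain sampling with no logarithmic oversampling. To our knowledge, the minimax rate for $L\ge2$ was not known.

Section 2 defines the estimators. Section 3 states the results and compares computational costs, and Section 4 concludes. All proofs are in the Appendix.

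## 2 Multi-Layer Kernel Machines

### 2.1 Layers and random features

Fix $L$ and dimensions $d_1=d,d_2,\dots,d_L$, and put $d_{L+1}=1$. Layer $l$ has the kernel $K_l(x,x')=\int e^{\mathrm i\omega^\top(x-x')}p_l(\omega)\,d\omega$ on $\mathbb R^{d_l}$, where $p_l$ is an even probability density. Its RKHS is $\mathcal H_l$. Throughout, the densities are sub-Gaussian: for some $\tau>0$,
$$\int e^{\|\omega\|_2^2/\tau}p_l(\omega)\,d\omega\le2,\qquad l=1,\dots,L. \tag{4}$$
Draw the frequencies $\omega_j\sim p_l$ and the phases $b_j\sim\mathrm{Uniform}[0,2\pi]$ independently, and set $\phi_l(x)=\sqrt{2/D_l}\,(\cos(\omega_j^\top x+b_j))_{j\le D_l}$. An MLKM is a function
$$f(x)=W_L\phi_L\big[W_{L-1}\phi_{L-1}(\cdots W_1\phi_1(x))\big]. \tag{5}$$
We take $W_l\in\mathbb R^{d_{l+1}\times D_l}$, so that its hidden dimensions match those of the target.

### 2.2 A quadratic constraint on the weights

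Dai and Zhong bound the $\ell_1$ and $\ell_\infty$ norms of the weights. A bound $B$ on the sum of the absolute output weights forces $|f|\le B\sqrt{2/D_L}$, so it cannot be kept as $D_L$ grows. We use instead the Bargmann–Fock norm of an entire function,
$$\|f\|_\tau^2=\sum_\alpha\frac{|\partial^\alpha f(0)|^2}{\alpha!\,\tau^{|\alpha|}}. \tag{6}$$
Every $f\in\mathcal H_l$ is entire and satisfies $|\partial^\alpha f(0)|^2\le\|f\|_{\mathcal H_l}^2\int\omega^{2\alpha}p_l$. Hence (4) and the Cauchy–Schwarz inequality give
$$\|f\|_\tau\le\sqrt2\,\|f\|_{\mathcal H_l},\qquad |f(z)|\le\|f\|_\tau\,e^{\tau\|z\|_2^2/2}\quad(z\in\mathbb C^{d_l}). \tag{7}$$
The second inequality holds whenever $\|f\|_\tau<\infty$. On the features, (6) is an explicit quadratic form: $\|w^\top\phi_l\|_\tau^2=w^\top\Gamma_lw$, where
$$(\Gamma_l)_{ij}=D_l^{-1}\big[e^{\omega_i^\top\omega_j/\tau}\cos(b_i-b_j)+e^{-\omega_i^\top\omega_j/\tau}\cos(b_i+b_j)\big].$$
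Let $\mathcal M$ consist of the functions (5) for which every row $w^\top$ of every $W_l$ satisfies $w^\top\Gamma_lw\le4B^2$. The MLKM estimator is
$$\widehat f\in\arg\min_{f\in\mathcal M}\sum_{i=1}^n[y_i-f(x_i)]^2. \tag{8}$$

### 2.3 A fast estimator

Problem (8) is not convex. The next procedure uses only the first feature map and needs no iteration. It is least squares, with a local average substituted at points of high leverage.

**Algorithm 1.** Given $D$, let $\eta=D^{-1/(d+3)}$.

1. Draw $\phi=\phi_1$ with $D$ features. Let $\Psi$ have rows $\phi(x_i)^\top$, and let $Y=(y_1,\dots,y_n)^\top$.
2. For a point $x$, put $h(x)=\phi(x)^\top(\Psi^\top\Psi)^+\phi(x)$ if $\phi(x)$ is in the range of $\Psi^\top$. Otherwise put $h(x)=\infty$.
3. If $h(x)\le\eta$, return $\widetilde f(x)=\phi(x)^\top(\Psi^\top\Psi)^+\Psi^\top Y$.
4. If $h(x)>\eta$, return the average response in the cell containing $x$ of a fixed grid of side $\eta$, or $0$ if that cell is empty.

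## 3 Statistical Estimation

### 3.1 Definitions

The target class is
$$\mathcal F=\{f_L\circ\cdots\circ f_1:\ \text{each of the }d_{l+1}\text{ coordinates of }f_l\text{ has }\mathcal H_l\text{-norm at most }B\}.$$
Layers defined on compact domains extend to $\mathbb R^{d_l}$ with the same norm, so our upper bounds cover them too. The excess risk is $\mathcal R(f)=\|f-f^*\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$. Put
$$m_j=m_j(n)=\frac1{d!}\left(\frac{\log n}{\log_{j+1}n}\right)^d .$$

Call layer $l$ a *bottleneck* if $d_l\le d_j$ for all $j<l$. In particular, layer 1 is a bottleneck. Cutting just before each bottleneck divides the layers into *blocks*. The *effective depth* $k$ is the largest number of layers in a block whose input dimension is $d$. Thus $k=L$ exactly when $d_2,\dots,d_L>d$. For example, the dimensions $(d_1,\dots,d_5)=(2,3,3,2,3)$ give $k=3$, while $(2,1,3,3,3)$ give $k=1$.

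### 3.2 Convergence rates of estimation

**Theorem 1.** *Assume (4), and let the errors be sub-Gaussian. Suppose that $D_l\ge130(\log n/\log\log n)^{d_l}$ for every $l$. Then for all large $n$, with probability at least $1-\sum_le^{-D_l}$ over the features,*
$$\sup_{f^*\in\mathcal F}\mathbb E\,\mathcal R(\widehat f)\le C\,\frac{m_k}{n}.$$
*The expectation is over the data. The constant $C$ does not depend on $n$, on $\rho_X$, or on the $D_l$.*

Three comments are in order. First, the exponent in (2) is below one as soon as some $q_l$ is finite. Theorem 1 then improves both the risk and the number of features by a power of $n$. It also applies to the larger $D_l$ in (2), and it does not require a bounded loss.

Second, Dai and Zhong assign $q_l=\infty$ to Gaussian kernels, for which (2) reads $O_p(1/n)$. Theorem 2 below shows that no estimator achieves this uniformly over $\mathcal F$, even with bounded errors.

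Third, we sketch the proof. A block of $j$ layers is an entire function whose Taylor coefficients of degree $a$ decay like $\exp(-\frac12a\log_ja)$. The class therefore has about $m_k$ relevant parameters. A global covering argument would lose a factor $\log n$. Even a loss of $\log\log n$, which ordinary degree bounds for polynomial maps incur, would in general be too much. We avoid both losses by showing that the composition depends on its smaller coefficients only through low-degree polynomials.

### 3.3 Lower bounds and sharp constants

The lower bounds need a nondegeneracy condition.

**(N)** Each $p_l$ is bounded below by a positive constant near the origin, and $\rho_X$ has a nonzero absolutely continuous part.

The condition on $p_l$ holds whenever the kernel is integrable with positive integral, which Dai and Zhong also assume. Put $\gamma_l=1/2$ if $K_l(x,x')=\exp(-\|x-x'\|_2^2/2s^2)$ for some $s>0$, and $\gamma_l=1$ otherwise.

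**Theorem 2.** *Assume (4) and (N). Let the errors have an absolutely continuous density with finite Fisher information $I_\epsilon$. Let $l_0$ be the first layer of a block with input dimension $d$ and $k$ layers. Then, with the infimum over all estimators,*
$$\liminf_{n\to\infty}\frac n{m_k}\,\inf_{\check f}\sup_{f^*\in\mathcal F}\mathbb E\,\mathcal R(\check f)\ge\frac{(2\gamma_{l_0})^{-d}}{I_\epsilon}.$$
*Moreover, $\inf_{\check f}\sup_{f^*\in\mathcal F}\mathbb P\{\mathcal R(\check f)\ge c\,m_k/n\}\ge c$ for some $c>0$ and all large $n$.*

An estimator is *linear* if it has the form $\sum_iw_i(x;x_1,\dots,x_n)y_i$. Kernel ridge regression, random feature regression and Algorithm 1 are all linear.

**Theorem 3.** *Assume (4). The errors need only have finite variance.*

*(a) Fix $\delta>0$ and run Algorithm 1 with $D=\lceil(1+\delta)m_L\rceil$. For large $n$, with probability at least $1-e^{-D}$ over the features, and uniformly in $\rho_X$,*
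$$\sup_{f^*\in\mathcal F}\mathbb E\,\mathcal R(\widetilde f)\le(1+\delta+o(1))\,\frac{\sigma^2m_L}n .$$

*(b) Under (N), whatever the widths, every linear estimator has worst-case risk over $\mathcal F$ at least $(1-o(1))(2\gamma_1)^{-d}\sigma^2m_L/n$.*

Combining the three theorems and letting $\delta\to0$ gives the following.

**Corollary 1.** *Assume (4) and (N), with $N(0,\sigma^2)$ errors. The minimax risk over $\mathcal F$ is of exact order $m_k/n$. If $K_1$ is Gaussian, the minimax risk among linear estimators is*
$$(1+o(1))\,\frac{\sigma^2}{d!\,n}\left(\frac{\log n}{\log_{L+1}n}\right)^d.$$
*If in addition $d_2,\dots,d_L>d$, this is also the minimax risk among all estimators.*

The constant does not involve $B$, the kernel scales or the design. The corollary also tells us when a multi-layer estimator is needed. If all hidden dimensions exceed $d$, one layer of random features is already optimal. If some hidden dimension is at most $d$, then $k<L$, and the MLKM improves on every linear estimator by a factor of order $(\log_{k+1}n/\log_{L+1}n)^d\to\infty$.

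### 3.4 Computational complexities

**Table 1.** Orders of magnitude for fixed dimensions and depth. The first row is as stated by Dai and Zhong (2024).

| | Features | Risk | Storage | Time |
|---|---|---|---|---|
| MLKM with (2) | $n^{2q_l/(2q_l+d_l)}\log n$ | $n^{-\Delta}$ | $\sum_lD_lD_{l+1}$ | $n\sum_lD_lD_{l+1}$ per gradient |
| MLKM (8) | $(\log n/\log\log n)^{d_l}$ | $m_k/n$ | $\sum_lD_l^2$ | $n\sum_lD_l$ per gradient |
| Algorithm 1 | $m_L$ | $m_L/n$ | $m_L^2$ | $n\,m_L^2$ in total |

Algorithm 1 makes one pass over the data, accumulating $\Psi^\top\Psi$, $\Psi^\top Y$ and $O(\eta^{-d})$ cell totals. It is rate optimal when $k=L$, and within a factor $(\log\log n)^d$ of optimal for all widths. The counts refer to exact arithmetic, as the feature matrices are ill-conditioned. Like the bound (2), Theorem 1 concerns a global minimizer, and we do not claim that gradient descent finds it.

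## 4 Conclusion

For sub-Gaussian spectral densities, the minimax risk of the multi-layer model has order $n^{-1}(\log n/\log_{k+1}n)^d$, and polylogarithmically many random features suffice to attain it. The results are asymptotic, and the iterated logarithms should not be read as finite-sample approximations. Matérn kernels do not satisfy (4), so they lie outside the hypothesis of both (2) and our theorems. When $k<L$, the sharp constant and an efficient rate-optimal algorithm remain open.

## Appendix A. Auxiliary Results

Constants $C,C_R,\dots$ may change from line to line and never depend on $n$ or on the degrees $N,J$. We use the following notation.

- $\|f\|_\infty$ is the supremum of $|f|$ on $\mathcal X$, and $[f]_R$ is its supremum on the complex polydisc $\{\max_i|z_i|\le R\}$.
- $\Pi_Nf$ is the Taylor polynomial of degree $N$ at the origin.
- $\|q\|_{\rm c}$ is the Euclidean norm of the coefficients of a polynomial $q$.
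- $\Lambda_0(t)=t$ and $\Lambda_j(t)=\log(e+\Lambda_{j-1}(t))$. For $j\ge1$, the function $\Lambda_j\ge1$ is increasing and concave, $\Lambda_j(t)/t$ is decreasing, and $\Lambda_j(t)=\log_jt+o(1)$.

Call a layer *admissible* if all its coordinates have $\|\cdot\|_\tau\le2B$. Let $\mathcal G$ be the set of compositions of $L$ admissible layers. By (7), $\mathcal F\cup\mathcal M\subset\mathcal G$. By (7) and Cauchy's estimates, admissible layers are uniformly bounded and uniformly Lipschitz on bounded sets.

The first lemma is a uniform version of the classical relation between iterated order of growth and Taylor coefficients (Sato, 1963).

**Lemma 1.** *Let $g=\sum_\alpha c_\alpha x^\alpha$ be a coordinate of a composition of $j$ consecutive admissible layers. Then, for $N\ge1$,*
$$|c_\alpha|\le e^{C(1+|\alpha|)-|\alpha|\Lambda_j(|\alpha|)/2},\qquad[g-\Pi_Ng]_R\le e^{C_RN-N\Lambda_j(N)/2}.$$

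*Proof.* Write $\exp_j$ for the $j$-fold exponential. For $u\ge1$ and $c\ge0$ we have $\exp_j(u)^2\le\exp_j(2u)$ and $e^c\exp_j(u)\le\exp_j(u+c)$. So (7) and induction on $j$ give $|g(z)|\le\exp_j(A(1+\|z\|_2^2))$ for a constant $A$.

Let $d'$ be the number of variables. For large $|\alpha|$, choose $r$ with $A(1+d'r^2)=\log_{j-1}|\alpha|$. Then $[g]_r\le e^{|\alpha|}$ and $\log r=\frac12\Lambda_j(|\alpha|)+O(1)$. Cauchy's estimate $|c_\alpha|\le[g]_rr^{-|\alpha|}$ proves the first claim. For the remaining $\alpha$, take $r=1$. The second claim follows by summing a geometric series, since $\Lambda_j$ increases to infinity. ∎

We use two standard facts about real polynomials $q$ of degree at most $J$ on $\mathbb R^{d'}$. The first follows from Bernstein's growth bound in each variable and Parseval's identity:
$$\|q\|_{\rm c}\le C^J\sup_{[-1,1]^{d'}}|q|. \tag{9}$$
The second is the Remez inequality of Brudnyi and Ganzburg (1973). If $E$ is a subset of positive volume of a convex body $Q$, then $\sup_Q|q|\le(4d'|Q|/|E|)^J\sup_E|q|$.

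**Lemma 2.** *Let $\mu$ be an absolutely continuous probability measure and let $\theta>0$. There is $C$ such that $\mu\{|q|\le C^{-J-1}\|q\|_{\rm c}\}\le\theta$ for all $J$ and all $q\ne0$ of degree at most $J$.*

*Proof.* Choose a cube $Q\supset[-1,1]^{d'}$ with $\mu(Q^c)\le\theta/2$. Choose $v>0$ such that sets of volume at most $v$ have measure at most $\theta/2$. If $Q\cap\{|q|\le\varepsilon\}$ has volume above $v$, the two facts give $\|q\|_{\rm c}\le C_1^J\varepsilon$. This is impossible for $\varepsilon=C^{-J-1}\|q\|_{\rm c}$ with $C>\max(C_1,1)$. ∎

**Lemma 3.** *Fix a layer $l$ and $\delta>0$. Let $P=\binom{J+d_l}{d_l}$ and $D\ge(1+\delta)P$. With probability at least $1-e^{-D}$, the following holds for $D$ random features. For every polynomial $q$ of degree at most $J$, there is $g$ in their span with $\Pi_Jg=q$ and*
$$|\partial^\alpha g(0)|\le C^{|\alpha|+1}\max_{|\beta|\le J}|\partial^\beta q(0)|\qquad\text{for }|\alpha|>J.$$
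*The constant $C$ does not depend on $D$ or $J$.*

*Proof.* The argument follows the idea of sample compression (Littlestone and Warmuth, 1986). Choose $\theta\in(0,1)$ with $2\theta^{\delta/(1+\delta)}\le e^{-1}$, and $\Omega$ with $\mathbb P(\|\omega\|_2>\Omega)\le\theta/3$. Define i.i.d. vectors
$$a_j=\mathbf 1\{\|\omega_j\|_2\le\Omega\}\,\big(\omega_j^\alpha\cos(b_j+|\alpha|\pi/2)\big)_{|\alpha|\le J}\in\mathbb R^P .$$
When the indicator equals one, the entries are the derivatives of $\cos(\omega_j^\top x+b_j)$ at the origin. In that case, for a unit vector $u$,
$$a_j^\top u=q_0(\omega_j)\cos b_j+q_1(\omega_j)\sin b_j,$$
where $q_0,q_1$ are polynomials with $\|q_0\|_{\rm c}^2+\|q_1\|_{\rm c}^2=1$. Apply Lemma 2, with $\theta/3$, to the one of larger norm, and use the uniformity of $b_j$. This gives $\mathbb P(|a_j^\top u|\le\varepsilon)\le\theta$ for $\varepsilon=C^{-J-1}$ and every $u$.

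For each set $I$ of $P$ indices, let $A_I$ be the matrix with rows $a_j^\top$, $j\in I$. Let $s_I$ be its least singular value, with unit right singular vector $u_I$. The vector $u_I$ is independent of the other rows. So, outside an event of probability at most $\binom DP\theta^{D-P}\le e^{-D}$, every $I$ has some $j\notin I$ with $|a_j^\top u_I|>\varepsilon$.

Now choose a basis of maximal volume for the span of the $a_j$ from among these vectors. Pad its index set, if necessary, to a set $I$ of size $P$. By Cramer's rule, every $a_j$ is a combination of the rows of $A_I$ with coefficients in $[-1,1]$. Hence $|a_j^\top u_I|\le\sqrt P\,s_I$ for all $j$, and so $s_I>\varepsilon/\sqrt P$. In particular $\|\omega_j\|_2\le\Omega$ for $j\in I$.

Solve $A_I^\top w=(\partial^\beta q(0))_{|\beta|\le J}$ and set $g=\sum_{j\in I}w_j\cos(\omega_j^\top x+b_j)$. Then $\Pi_Jg=q$, and
$$\|w\|_1\le P^{3/2}\varepsilon^{-1}\max_\beta|\partial^\beta q(0)|,\qquad|\partial^\alpha g(0)|\le\Omega^{|\alpha|}\|w\|_1 .$$
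Since $P\le2^{J+d_l}$, the claim follows. ∎

## Appendix B. Proof of Theorem 1

Covering numbers of polynomial images are studied by Zhang and Kileel (2023). We need a bound that treats the variables unequally, and we obtain it by the rank method (see Alon, 2009).

**Lemma 4.** *Let $\Phi:\mathbb R^P\to\mathbb R^n$ be a polynomial map, and let $w_1,\dots,w_P>0$. Suppose each monomial $\theta^\nu$ in $\Phi$ has weighted degree $\sum_iw_i\nu_i\le T$. If $M$ points of its image have all pairwise distances in $[r/2,2r]$, where $r>0$, then*
$$\log M\le H:=1+2\sum_{i=1}^P\log(1+64T/w_i).$$

*Proof.* Let $M\ge2$, write the points as $\Phi(\theta_1),\dots,\Phi(\theta_M)$, and put $u=\lceil16\log M\rceil$. Consider the polynomials
$$Q_i(\theta)=\big(1-\|\Phi(\theta)-\Phi(\theta_i)\|_2^2/4r^2\big)^u .$$
The matrix $(Q_i(\theta_j))$ has unit diagonal. Its other entries lie between $0$ and $(15/16)^u\le1/M$. It is thus nonsingular, and the $Q_i$ are linearly independent. They have weighted degree at most $2uT$. Counting monomials, for any $\lambda>0$,
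$$M\le\sum_\nu e^{\lambda(2uT-\sum_iw_i\nu_i)}=e^{2\lambda uT}\prod_i(1-e^{-\lambda w_i})^{-1}\le e^{2\lambda uT}\prod_i\Big(1+\frac1{\lambda w_i}\Big).$$
Take $\lambda=1/(64T)$, so that $2\lambda uT\le\frac12\log M+\frac1{32}$, and rearrange. ∎

**Step 1: approximation by $\mathcal M$.** Let $J=\lceil3\log n/\log\log n\rceil$. Since $2\cdot6^{d'}/d'!<130$ for every $d'$, we have $D_l\ge2\binom{2J+d_l}{d_l}$ for large $n$. Work on the event where Lemma 3 holds in every layer, with degree $2J$ and $\delta=1$.

Let $\|f\|_{\mathcal H_l}\le B$, and apply that lemma to $q=\Pi_Jf$. By (7), $\max_\beta|\partial^\beta q(0)|\le C^JJ^{J/2}$. The resulting $g$ satisfies
$$\|g-q\|_\tau^2\le C^JJ^J\sum_{a>2J}\frac{C^a}{a!}\le C^JJ^{-J}=n^{-3+o(1)} .$$
Hence $\|g\|_\tau\le\sqrt2B+o(1)\le2B$. By (7) and Lemma 1, $[f-g]_R\le n^{-3/2+o(1)}$ for each fixed $R$. Replace the layers of $f^*$ one at a time, using the uniform Lipschitz bound. This produces $f_0\in\mathcal M$ with $\|f_0-f^*\|_\infty\le1/n$.

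**Step 2: a weighted polynomial model for $\mathcal G$.** Write $g\in\mathcal G$ as a composition of its blocks. Let $\theta(g)$ list the Taylor coefficients of all coordinates of all blocks. In a block of $j$ layers, give the coefficient $c_\alpha$ the weight
$$w(\alpha)=\big\lceil\tfrac14(1+|\alpha|)\Lambda_j(1+|\alpha|)\big\rceil\ge1 .$$
For $\zeta\in\mathbb C$, replace each $c_\alpha$ by $c_\alpha\zeta^{w(\alpha)}$, and let $F(\zeta,x)$ be the composition of the modified blocks. Then $F(1,x)=g(x)$.

For $|\zeta|\le e$, Lemma 1 bounds the modified coefficients by $\exp\{C(1+|\alpha|)-\frac14|\alpha|\Lambda_j(|\alpha|)\}$. The modified blocks are therefore entire and uniformly bounded on bounded sets. It follows that $F(\zeta,x)=\sum_uF_u(x)\zeta^u$ with $|F_u(x)|\le Ce^{-u}$, uniformly in $g\in\mathcal G$ and $x\in\mathcal X$. With $T=\lceil2\log n\rceil$ and $n$ large,
$$\Big\|g-\sum_{u\le T}F_u\Big\|_\infty\le1/n. \tag{10}$$
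Deleting all coefficients of weight above $T$ changes $F$ by $O(\zeta^{T+1})$ and leaves a composition of polynomials. So $\sum_{u\le T}F_u(x)$ is a polynomial in the remaining coefficients, of weighted degree at most $T$, and this polynomial does not depend on $g$. Evaluating at $x_1,\dots,x_n$ defines a map $\Phi$ as in Lemma 4.

To bound $H$, take a block with $j$ layers and $d'$ inputs. Let $N$ be the largest integer with $\frac14N\Lambda_j(N)\le T$, so that $N\asymp\log n/\log_{j+1}n$. A coefficient of weight at most $T$ has $a=1+|\alpha|\le N$, and
$$\frac T{w(\alpha)}\le\frac{(N+1)\Lambda_j(N+1)}{a\Lambda_j(a)}\le\Big(\frac{N+1}a\Big)^2 .$$
The contribution of this block to $H$ is thus at most
$$CN^{d'-1}\sum_{a=1}^N\log\big(1+64(N+1)^2/a^2\big)\le CN^{d'} .$$
Every block has either $d'=d$ and $j\le k$, or $d'<d$. Therefore $H\le Cm_k$.

**Step 3: a penalized supremum.** Fix the design and put $v_g=(g(x_i)-f^*(x_i))_{i\le n}$. Let $\xi$ have independent centered entries of bounded sub-Gaussian norm. We claim that
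$$\mathbb E\sup_{g\in\mathcal G}\{\xi^\top v_g-\|v_g\|_2^2\}\le Cm_k. \tag{11}$$
Let $s_g=\Phi(\theta(g))-\Phi(\theta(f^*))$ and $S=\{s_g:g\in\mathcal G\}$, which contains $0$. By (10), the expression in braces is at most $\xi^\top s_g-\frac12\|s_g\|_2^2+(2\|\xi\|_1+4)/n$.

By Lemma 4, any subset of $S$ lying in a ball of radius $r$ is covered by $e^H$ balls of radius $r/2$. Iterating, it is covered by $e^{jH}$ balls of radius $2^{-j}r$. Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) now gives, with probability at least $1-2e^{-u}$,
$$\sup_{s\in S,\ \|s\|_2\le r}\xi^\top s\le Cr(\sqrt H+\sqrt u).$$
Apply this with $r_j=2^j\sqrt H$ and $u=t+j$, for all $j\ge0$. With probability at least $1-4e^{-t}$, every $s\in S$ with $r_{j-1}<\|s\|_2\le r_j$, $j\ge1$, satisfies
$$\xi^\top s-\tfrac12\|s\|_2^2\le C(H+t+j)-r_j^2/16\le C'(H+t).$$
The same final bound holds for $\|s\|_2\le r_0$. Integrating over $t$ proves (11).

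**Step 4: the risk.** Write $\widehat v=v_{\widehat f}$. Comparing $\widehat f$ with $f_0$ in (8) gives $\|\widehat v\|_2^2\le1/n+2\epsilon^\top(\widehat v-v_{f_0})$. Since $\mathbb E\,\epsilon^\top v_{f_0}=0$, (11) yields
$$\mathbb E\|\widehat v\|_2^2\le2/n+\mathbb E\sup_g\{4\epsilon^\top v_g-\|v_g\|_2^2\}\le Cm_k .$$

To pass to the population norm we use offset symmetrization, as in Liang et al. (2015). Let $v_g'$ be formed from an independent copy of the design, and let $\xi_i$ be independent random signs. Using $a'-2a=\frac32(a'-a)-\frac12(a'+a)$,
$$\mathbb E\sup_g\{n\mathcal R(g)-2\|v_g\|_2^2\}\le\mathbb E\sup_g\{\|v_g'\|_2^2-2\|v_g\|_2^2\}\le\mathbb E\sup_g\sum_i(3\xi_iv_{g,i}^2-v_{g,i}^2).$$
The contraction inequality of Meir and Zhang (2003) states that, for an $A$-Lipschitz $\varphi$ and any function $\psi$,
$$\mathbb E\sup_v\Big\{\sum_i\xi_i\varphi(v_i)+\psi(v)\Big\}\le\mathbb E\sup_v\Big\{A\sum_i\xi_iv_i+\psi(v)\Big\}.$$
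The $v_{g,i}$ are uniformly bounded, so this inequality and (11) bound the preceding display by $Cm_k$. Hence $n\,\mathbb E\mathcal R(\widehat f)\le2\mathbb E\|\widehat v\|_2^2+Cm_k\le C'm_k$. ∎

## Appendix C. Proof of Theorem 2

We construct layers that produce monomials of high degree cheaply. Two lemmas turn such a construction into a lower bound.

**Lemma 5.** *Assume (N). Let $S$ be a set of multi-indices of degree at most $N$. For $\beta\in S$, let $h_\beta=x^\beta V_\beta$, where $V_\beta$ is entire and real on $\mathbb R^d$, and $V_\beta(0)=1$. Suppose that $[h_\beta]_R\le e^{C_RN}$ for every $R$. For each $\delta\in(0,1)$ there is a subspace $E\subset\mathbb R^S$, of dimension at least $(1-\delta)|S|$, such that*
$$\Big\|\sum_\beta a_\beta h_\beta\Big\|_\rho\ge e^{-CN}\|a\|_2\qquad\text{for all }a\in E.$$

*Proof.* Let $\mathbf A_{\beta'\beta}$ be the coefficient of $x^{\beta'}$ in $h_\beta$, for $\beta,\beta'\in S$. When the indices are ordered by degree, $\mathbf A$ is triangular with unit diagonal. Its singular values thus have product one, and by Cauchy's estimate each is at most $e^{C_1N}$. So at most $\delta|S|$ of them are below $e^{-C_1N/\delta}$. Let $E$ be spanned by the right singular vectors of the others.

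Take a unit vector $a\in E$ and put $h=\sum a_\beta h_\beta$. For $J\ge N$ we have $\|\Pi_Jh\|_{\rm c}\ge e^{-C_1N/\delta}$. Lemma 2, applied to the normalized absolutely continuous part of $\rho_X$, gives
$$\|\Pi_Jh\|_\rho\ge C_2^{-J-1}e^{-C_1N/\delta},$$
where $C_2\ge1$ depends only on $\rho_X$. Let $\mathcal X\subset[-r,r]^d$ and $R=e\,d\,r\,C_2$. Cauchy's estimate gives
$$\|h-\Pi_Jh\|_\infty\le e^{C_RN}\sum_{j>J}(dr/R)^j\le e^{C_RN-J}C_2^{-J}.$$
For $J=AN$ with $A$ a large integer constant, this is at most half of the preceding lower bound. ∎

**Lemma 6.** *Let $\chi_1,\dots,\chi_P$ be orthonormal in $L^2(\rho_X)$, with $P$ and $\max_i\|\chi_i\|_\infty$ at most $n^{o(1)}$. Let $G$ be a fixed smooth function with $G(0)=0$ and $G'(0)=1$, and fix $u>0$. Over the targets $f_\theta=G(\sum_i\theta_i\chi_i)$ with $\max_i|\theta_i|\le u/\sqrt n$, every estimator has worst-case risk at least*
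$$(1-o(1))\frac P{n(I_\epsilon+\pi^2/u^2)} .$$
*For $u=1$ and large $n$, it also has $\mathcal R\ge cP/n$ with probability at least $c$ at some target, where $c>0$ is a constant.*

*Proof.* Put $t=u/\sqrt n$. Since $\|\sum\theta_i\chi_i\|_\infty\le n^{-1/2+o(1)}$, we have $\|f_\theta-\sum\theta_i\chi_i\|_\infty\le n^{-1+o(1)}$. For the same reason, the Fisher information of the sample for each $\theta_i$ is $nI_\epsilon(1+o(1))$, uniformly in $\theta$.

Given an estimator $\check f$, let $\check\theta_i$ be $\langle\check f,\chi_i\rangle_\rho$ clipped to $[-t,t]$. Then $\|\check f-f_\theta\|_\rho\ge\|\check\theta-\theta\|_2-n^{-1+o(1)}$.

Give the $\theta_i$ independent priors with density $t^{-1}\cos^2(\pi\theta_i/2t)$, whose Fisher information is $\pi^2/t^2$. The van Trees inequality (Gill and Levit, 1995) bounds a Bayes mean squared error below by the reciprocal of the average information of the sample plus that of the prior. Applied to each coordinate, it yields
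$$\mathbb E\|\check\theta-\theta\|_2^2\ge(1-o(1))\frac P{n(I_\epsilon+\pi^2/u^2)}.$$
This proves the first claim. The second follows because $\|\check\theta-\theta\|_2^2\le4P/n$ when $u=1$. ∎

**Step 1: near-monomials.** For each $l$ and $\alpha$, the space $\mathcal H_l$ contains a function $e_{l,\alpha}(y)=y^\alpha U_{l,\alpha}(y)$ with $U_{l,\alpha}(0)=1$, with $[U_{l,\alpha}]_R\le C_R$ uniformly in $\alpha$, and with
$$\|e_{l,\alpha}\|_{\mathcal H_l}\le Be^{\sigma_l(\alpha)},\qquad\sigma_l(\alpha)=\gamma_l|\alpha|\log(1+|\alpha|)+C_0(1+|\alpha|).$$
For a Gaussian kernel take $U_{l,\alpha}=e^{-\|y\|_2^2/2s^2}$, for which the norm is $s^{|\alpha|}\sqrt{\alpha!}$ (Steinwart et al., 2006). Otherwise, let $p_l$ be bounded below on $[-c,c]^{d_l}$, and take
$$U_{l,\alpha}(y)=\prod_i\operatorname{sinc}\Big(\frac{cy_i}{\alpha_i+1}\Big)^{\alpha_i+1},\qquad\operatorname{sinc}t=\frac{\sin t}t .$$
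Then $|U_{l,\alpha}(z)|\le e^{c\|z\|_1}$. The Fourier transform of $e_{l,\alpha}$ is supported in $[-c,c]^{d_l}$, so
$$\|e_{l,\alpha}\|_{\mathcal H_l}\le C\|e_{l,\alpha}\|_{L^2}\le C\prod_i\big((\alpha_i+1)/c\big)^{\alpha_i+1/2},$$
as required. Put $\bar e_{l,\alpha}=e^{-\sigma_l(\alpha)}e_{l,\alpha}$, which has norm at most $B$.

Call $F$ a *near-monomial* with exponent $\beta\ne0$ and cost $s$ if $F=e^{-s}x^\beta V$, where $V$ is entire, $V(0)=1$, and $[V]_R\le e^{C_R|\beta|}$ for every $R$. Suppose $y(x)$ is the output of earlier admissible layers, and each $y_i$ is either zero or a near-monomial with exponent $\beta_i$ and cost $s_i$. Then $y(0)=0$ and $[U_{l,\alpha}\circ y]_R\le C_R$. So if $\alpha\neq0$ involves only nonzero coordinates, $\bar e_{l,\alpha}\circ y$ is a near-monomial with
$$\text{exponent }\sum_i\alpha_i\beta_i\qquad\text{and cost }\sum_i\alpha_is_i+\sigma_l(\alpha). \tag{12}$$
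We use this rule at most $L$ times in succession, so the constants $C_R$ stay bounded.

**Step 2: the layers.** Let $N$ be large and put $\gamma=\gamma_{l_0}$. Write $\mathbf e_j$ for the unit multi-indices. All outputs not specified below are zero.

Every layer up to $l_0$ has at least $d$ inputs. In each layer $l<l_0$, let output $j\le d$ be $\bar e_{l,\mathbf e_j}$. The inputs of the block are then near-monomials with exponents $\mathbf e_j$ and bounded costs.

Suppose first that $k\ge2$. For $1\le i\le k-1$ and $j\le d$, let $M_{i,j}$ be the least power of the $j$th prime that is at least $\log_{k-i}N$. Put $M_{0,j}=1$. Then $M_{i-1,j}$ divides $M_{i,j}$. Layer $i\le k-1$ of the block has at least $d+1$ outputs, which we choose as follows.

- Output $j\le d$ is $\bar e$ with index $(M_{i,j}/M_{i-1,j})\mathbf e_j$.
- Output $d+1$ is $\bar e$ with index $(1,\dots,1)$ if $i=1$, and with index $\mathbf e_{d+1}$ if $i>1$.

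Output $d+1$ has exponent $(1,\dots,1)$ and bounded cost. Output $j\le d$ has exponent $M_{i,j}\mathbf e_j$, and by (12) its cost $s_{i,j}$ satisfies
$$\frac{s_{1,j}}{M_{1,j}}\le\gamma\log_kN+C,\qquad\frac{s_{i,j}}{M_{i,j}}\le\frac{s_{i-1,j}}{M_{i-1,j}}+\frac{\log(1+M_{i,j})}{M_{i-1,j}}+2C_0\quad(i\ge2).$$
For $i\ge2$ we have $\log(1+M_{i,j})\le CM_{i-1,j}$. Writing $M_j=M_{k-1,j}$, we conclude that $s_{k-1,j}\le M_j(\gamma\log_kN+C)$.

The $M_j$ are pairwise coprime and of order $\log N$. Put $Q=\prod_jM_j$ and
$$S=\{\beta:|\beta|\le N,\ \min_j\beta_j\ge Q\},\qquad|S|=(1+o(1))N^d/d! .$$
By the Chinese remainder theorem, each $\beta\in S$ can be written as $\beta_j=a+M_jb_j$, with a common $0\le a<Q$ and integers $b_j\ge0$. In the last layer of the block, use the index $\alpha(\beta)=(b_1,\dots,b_d,a,0,\dots,0)$. Since $|\alpha(\beta)|\le N/\log N+Q$, this layer adds a cost of only $O(N)$. By (12), the result is a near-monomial with exponent $\beta$ and cost
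$$s_\beta\le\gamma N\log_kN+CN. \tag{13}$$
If $k=1$, take $Q=1$ and $\alpha(\beta)=\beta$. Then (13) follows directly from (12).

**Step 3: the lower bound.** Let $l_1$ be the last layer of the block, and let $Z$ be the composition of the layers before it. Put $h_\beta=e^{s_\beta}\bar e_{l_1,\alpha(\beta)}\circ Z$. These functions satisfy the hypotheses of Lemma 5. That lemma and (13) give a space $\mathcal V$, of dimension $P\ge(1-\delta)|S|$, in which every $h$ has the form $\tilde h\circ Z$ with
$$\|\tilde h\|_{\mathcal H_{l_1}}\le e^{\gamma N\log_kN+CN}\|h\|_\rho,\qquad\|h\|_\infty\le e^{CN}\|h\|_\rho .$$
Choose
$$N=\Big\lfloor\frac{(1-\delta)\log n}{2\gamma\log_{k+1}n}\Big\rfloor .$$
The two exponential factors become $n^{(1-\delta)/2+o(1)}$ and $n^{o(1)}$, and $P\ge(1-o(1))(1-\delta)^{d+1}(2\gamma)^{-d}m_k$.

In each layer $l>l_1$, let the first output be $\bar e_{l,\mathbf e_1}$. On the first coordinate axis these layers compose to a fixed smooth function $G_0$, with $G_0(0)=0$ and $c_*=G_0'(0)>0$. If $l_1=L$, let $G_0$ be the identity. Set $G(t)=G_0(t/c_*)$.

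Let $\chi_i$ be an orthonormal basis of $\mathcal V$, and let $h=\sum\theta_i\chi_i$ with $\max_i|\theta_i|\le u/\sqrt n$. Then $\|\tilde h\|_{\mathcal H_{l_1}}\le n^{-\delta/2+o(1)}\le c_*B$ for large $n$. Using $\tilde h/c_*$ as the first output of layer $l_1$ shows that $G(h)\in\mathcal F$. Apply Lemma 6, and let $u\to\infty$ and $\delta\to0$. The statement in probability follows with $u=1$ and $\delta=1/2$. ∎

## Appendix D. Proof of Theorem 3

### D.1 The upper bound

**Approximation.** Choose $\delta'>0$ with $(1+\delta')^{d+1}<1+\delta$, and let $N=\lfloor(1+\delta')\log n/\log_{L+1}n\rfloor$. For large $n$ we have $D\ge(1+\delta')\binom{N+d}d$. Work on the event of Lemma 3 with degree $N$.

The function $\log a-\frac12\Lambda_L(a)$ is increasing on $[1,\infty)$ and eventually positive. So Lemma 1 gives
$$\max_{|\beta|\le N}|\partial^\beta f^*(0)|\le e^{CN}N^Ne^{-N\Lambda_L(N)/2}.$$
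Let $g$ be given by Lemma 3 for $q=\Pi_Nf^*$. Then $\|g-q\|_\infty$ is at most this bound multiplied by $\sum_{a>N}C^a/a!\le C_1^NN^{-N}$. Together with Lemma 1,
$$\|g-f^*\|_\infty\le\varepsilon_n:=e^{CN-N\Lambda_L(N)/2}=o(n^{-1/2}).$$

**Low leverage.** We use an exchangeability argument in the manner of Forster and Warmuth (2002). Let $x_{n+1}$ be an independent test point and put $h=h(x_{n+1})$. After $\phi(x_{n+1})^\top$ is appended to $\Psi$, the leverage of the new row is $h/(1+h)$, read as $1$ if $h=\infty$. The $n+1$ leverages are exchangeable and sum to at most $D$. Thus
$$\mathbb E\frac h{1+h}\le\frac Dn. \tag{14}$$
When $h\le\eta$, the prediction is $w^\top Y$, where $\Psi^\top w=\phi(x_{n+1})$ and $\|w\|_2^2=h$. These weights reproduce $g$ exactly. Given the covariates, the bias is therefore at most $\varepsilon_n(1+\sqrt{nh})$, and the variance is $\sigma^2h$. By (14), this event contributes at most
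$$(\sigma^2+2n\varepsilon_n^2)(1+\eta)\frac Dn+2\varepsilon_n^2=(1+o(1))\frac{\sigma^2D}n .$$

**High leverage.** By (14), $\mathbb P(h>\eta)\le2D/(\eta n)$. If the cell of $x_{n+1}$ contains at least $\eta^{-2}$ training points, the local average has conditional mean squared error at most $C\eta^2$, because $f^*$ is Lipschitz. Otherwise this error is at most $C$. There are $O(\eta^{-d})$ cells, so by exchangeability the second case has probability at most $C\eta^{-d-2}/n$. Since $\eta^{-d-2}=\eta D$, the total contribution is at most $C\eta D/n=o(D/n)$. This proves (a). ∎

### D.2 The lower bound for linear estimators

The risk of a linear estimator depends on the errors only through $\sigma^2$, so we may take them to be Gaussian. For $L=1$ the claim is then Theorem 2. Let $L\ge2$. The risk is also convex in $f^*$, so we may replace $\mathcal F$ by its convex hull $\mathcal C$, as in Donoho et al. (1990). Note that $\mathcal C$ is symmetric. We show that $\mathcal C$ contains the required functions even when only one hidden coordinate is used.

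For $1\le l<L$, let $M_l$ be the least power of two that is at least $\log_{L-l}N$. Let $M_L$ be the least multiple of $M_{L-1}$ that is at least $N$. Put $M=M_1$ and $b=M_L/M$. In each layer $l\ge2$, let the first output be $\bar e_l$ with index $(M_l/M_{l-1})\mathbf e_1$, and let the other outputs vanish. On the first axis, these layers compose to a near-monomial $e^{-s}y^bV(y)$. The cost recursion of Appendix C applies, now starting from cost zero. Since $\log(1+M_l)\le CM_{l-1}$, it gives $s\le CN$.

Let $\varphi_0,\dots,\varphi_{2d}$ be the functions $e_{1,\alpha}$ with $\alpha=0$, $\alpha=\mathbf e_j$ and $\alpha=M\mathbf e_j$, for $j\le d$. Put $\varphi_t=\sum_it_i\varphi_i$. With $\kappa=e^{-\gamma_1M\log M-CM}$, we have $\|\kappa\varphi_t\|_{\mathcal H_1}\le B$ for all $t\in[-1,1]^{2d+1}$. Define
$$F_t=\varphi_t^b\,V(\kappa\varphi_t).$$
For these $t$ we have $e^{-s}\kappa^bF_t\in\mathcal F$, and $e^s\kappa^{-b}\le e^{\gamma_1N\log_LN+CN}$. For complex $t$ with $\max_i|t_i|\le R$, we have $\|\varphi_t\|_\infty\le RC^M$ and $\|\kappa\varphi_t\|_\infty\le CR$. Hence $\|F_t\|_\infty\le e^{C_RN}$.

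Let $S=\{\beta:|\beta|\le N-dM^2\}$, so that $|S|=(1+o(1))N^d/d!$. For $\beta\in S$, write $\beta_j=a_j+Mb_j$ with $0\le a_j<M$. Then $\sum_j(a_j+b_j)\le N/M\le b$. Let $\nu$ assign the powers $a_j$ and $b_j$ to $e_{1,\mathbf e_j}$ and $e_{1,M\mathbf e_j}$, and assign to $e_{1,0}$ the power that makes $|\nu|=b$. The functions $h_\beta=\prod_i\varphi_i^{\nu_i}$ satisfy the hypotheses of Lemma 5. The coefficient of $t^\nu$ in $F_t$ is $\binom b\nu h_\beta$, where $\binom b\nu\ge1$ is the multinomial coefficient.

Let $J=AN$, with $A$ a large integer constant. By (9) and finite-dimensional duality, there is a finitely supported signed measure $\mu$ on $[-1,1]^{2d+1}$, of total variation at most $C_1^J$, that extracts the coefficient of $t^\nu$ from every polynomial of degree at most $J$. Put $h_\beta'=\binom b\nu^{-1}\int F_t\,d\mu(t)$. Cauchy's estimate in $t$, with $R=e(2d+1)C_1$, gives
$$\|h_\beta'-h_\beta\|_\infty\le C_1^Je^{C_RN}\Big(\frac{2d+1}R\Big)^J=e^{(C_R-A)N}.$$
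For $A$ large enough, the conclusion of Lemma 5 therefore holds for the $h_\beta'$ as well. Moreover, $h_\beta'\in e^{\gamma_1N\log_LN+CN}\,\mathcal C$, with $C$ now depending on $A$.

Choose $N=\lfloor(1-\delta)\log n/(2\gamma_1\log_{L+1}n)\rfloor$. We obtain a space of dimension at least $(1-o(1))(1-\delta)^{d+1}(2\gamma_1)^{-d}m_L$ on which $\|h\|_\infty\le n^{o(1)}\|h\|_\rho$. Its $\|\cdot\|_\rho$-ball of radius $n^{-1/2+\delta/4}$ lies in $\mathcal C$ for large $n$. Apply Lemma 6 with $G$ the identity and $I_\epsilon=\sigma^{-2}$. Letting $u\to\infty$ and $\delta\to0$ proves (b). ∎
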